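# The Price of Consensus in Online Convex Optimization Over Erdős-Rényi Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how closely the nodes of an Erdős-Rényi network can agree while they learn. Each link of a fixed connected graph on $N\ge3$ nodes is active in each round with a fixed probability $p\in(0,1)$. Messages are written before the links are drawn, and decisions lie in a convex body of dimension at least two. For Lipschitz convex losses, Lei, Yi, Hong, Chen and Shi obtained regret and cumulative consensus error both of order $\sqrt T$. We prove that no algorithm with this regret has a consensus error of smaller order. More generally, if the expected consensus error must be at most $\varepsilon$, the minimax regret is

$$\Theta\Big(\min\Big\{T,\sqrt{T\ln(2+\sqrt T/\varepsilon)}\Big\}\Big).$$

When the decision set is a ball and the logarithm diverges but is $o(T)$, we find the leading constant within a factor $\sqrt2$, and exactly if $p\ge1/2$ or $p\kappa\ge2\ln2$. Here $\kappa$ is the largest edge connectivity obtainable by contracting one edge. Apart from $N$, it is the only graph parameter in the constant. We also give order-optimal results for bandit feedback, and for strongly convex losses whose modulus is small relative to the Lipschitz constant. The upper bounds assume a known network and unrestricted message size.

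## 1 Introduction

A distributed online learning algorithm is expected to make good decisions and to make nearly the same decision at every node. Regret measures the first property. The second, the consensus error, usually appears only inside regret proofs, but it matters whenever the nodes must act together.

With reliable links, consensus does not change the order of the regret in $T$. The nodes can relay their gradients, wait for the diameter of the graph, and perform identical updates. With random links, a node cannot be sure of what the others have received. We determine the cost of this uncertainty in the model of Lei et al. [1].

### 1.1 The Framework

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N$ nodes, and put $q=1-p$. In round $t$, node $i$ chooses $\mathbf x_{i,t}\in\mathcal K\subset\mathbb R^d$, receives feedback on its loss $f_{i,t}$, and writes a message for each neighbor. Each link is then active with probability $p$, independently of everything else. An active link delivers the messages in both directions, and each node sees which of its own links were active.

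As in the algorithms of [1], a message does not depend on the links of the round in which it is sent. The lower bounds use this timing. The losses are fixed in advance. Nodes know $\mathcal G$ and the problem parameters, may share random bits, and may send messages of any size. Define

$$\mathsf{Reg}(j,T)=\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(\mathbf x_{j,t})-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^Nf_{i,t}(\mathbf x),\qquad \mathsf{Dis}(T)=\sum_{t=1}^T\max_{i,j}\|\mathbf x_{i,t}-\mathbf x_{j,t}\|.$$

Up to a factor $N$, $\mathsf{Dis}(T)$ is the consensus error bounded in [1, (A.18)]. Let $\mathsf{Split}(T)$ be the number of rounds in which the decisions are not all equal.

An algorithm is *$\varepsilon$-consensual* if $\mathbb E[\mathsf{Dis}(T)]\le\varepsilon$ for every admissible loss sequence. We write $\mathsf{Reg}^*(T,\varepsilon)$ for the infimum, over these algorithms, of the worst expected regret over nodes and loss sequences.

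### 1.2 Main Results

Throughout, $N\ge3$, $d\ge2$, $0<p<1$, the losses are $L$-Lipschitz, and $\mathcal K$ is a convex body inside the ball of radius $R$. Asymptotic statements concern $T\to\infty$, with everything fixed except $T$ and $\varepsilon$.

**Algorithms:** The endpoints of one edge jointly certify which gradients may be used, and the other nodes follow the certificates after a delay. Hearing from either endpoint is enough, so cuts containing that edge do not limit agreement. The relevant parameter is

$$\kappa=\max_{e\in\mathcal E}\ \min\{|\partial A|:\ \emptyset\ne A\subseteq\mathcal V\setminus e\},\tag{1}$$

where $\partial A$ is the set of edges with exactly one endpoint in $A$.

**Regret Bounds:** We show that no algorithm can do essentially better. Let the losses be convex and $\mathcal K$ be the ball of radius $R$. Suppose that $p\ge1/2$ or $p\kappa\ge2\ln2$, and that $\ln(R\sqrt T/\varepsilon)$ tends to infinity and is $o(T)$. Then

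$$\mathsf{Reg}^*(T,\varepsilon)=(1+o(1))\,NLR\sqrt{\frac{T\ln(R\sqrt T/\varepsilon)}{\kappa\ln(1/q)}}.\tag{2}$$

For comparison, reducing the step size in the bounds of [1] until the consensus error is $\varepsilon$ gives regret $\mathcal O(T/\varepsilon)$. Table 1 shows how far the consensus error can be improved at each of the six regret rates of [1].

| Settings | Regret in [1] | Consensus error from [1] | Least possible consensus error |
|---|---|---|---|
| Full or two-point, convex | $\sqrt T$ | $\mathcal O(\sqrt T)$ | $\Theta(\sqrt T)$ |
| Full or two-point, strongly convex | $\ln T$ | $\mathcal O(\ln T)$ | $\Theta(\ln T)$ |
| One-point, convex | $T^{3/4}$ | $\mathcal O(\sqrt T)$ | $\exp(-\Theta(\sqrt T))$ |
| One-point, strongly convex | $T^{2/3}\ln^{1/3}T$ | $\mathcal O(T^{1/3}\ln^{2/3}T)$ | $\exp(-\Theta((T/\ln T)^{2/3}))$ |

Table 1: The last column allows regret up to any sufficiently large constant times the stated rate. The strongly convex rows assume a modulus $\alpha\le L/(4R)$, and the one-point rows assume bounded losses.

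### 1.3 Related Work

Wan et al. [2] determined the regret on fixed networks, in terms of the spectral gap, up to logarithmic factors in $N$. Achddou et al. [3] extended the setting of [1] to randomly available nodes. Recently, [4] used online algorithms with small consensus error on fixed networks to obtain dimension-free rates in nonconvex optimization. These works do not bound the regret from below under a consensus constraint.

The impossibility of certain agreement over unreliable links is the classical coordinated attack problem [5, 6], from which we take the device of comparing indistinguishable runs. Varghese and Lynch [7] quantified the error probability under adversarial failures. Skeen and Stonebraker [8] showed that detectable message loss can make a partition into two parts tolerable, but not a partition into more. This is a qualitative forerunner of the contracted edge in (1).

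The closest stochastic results concern a single agreement task. Fraigniaud, Patt-Shamir and Rajsbaum [9] found optimal approximate agreement algorithms for two processes, and Step 1 of our Lemma 1 is a two-party estimate of that kind. They later studied stochastic broadcast [10]. Bajović et al. [11] showed that the large-deviation rate of linear averaging under independent link failures is set by the minimum cut. Our bounds cover all algorithms, and $\kappa$ can be much larger than the minimum cut, because online learners may agree to postpone an update.

We also borrow interleaved learners and blocks of repeated losses from [12], the orthogonal choice of loss vectors from [13], the bandit estimators from [14, 15], and their averaging over blocks from [16].

## 2 Full Information Feedback

Here node $i$ observes the whole function $f_{i,t}$, although our algorithm needs only one subgradient. Let $\mathcal B$ be the Euclidean unit ball.

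**Assumption 1.** *$N\ge3$, $0<p<1$, $d\ge2$, and $\mathcal K$ is closed and convex with $r\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$ for some $r>0$.*

**Assumption 2.** *Every $f_{i,t}$ is convex and $L$-Lipschitz on $\mathcal K$.*

**Assumption 3.** *Every $f_{i,t}$ is $\alpha$-strongly convex on $\mathcal K$.*

Fix an edge $e^*$ attaining the maximum in (1) and integers $m,w\ge1$, and put $M=m+w$. Let $\mathbf g_{i,t}$ be a subgradient of $f_{i,t}$ at $\mathbf x_{i,t}$ of norm at most $L$, and let $\bar{\mathbf g}_t=\frac1N\sum_i\mathbf g_{i,t}$. The nodes follow $M$ interleaved copies of gradient descent:

$$\mathbf z_1=\dots=\mathbf z_M=\mathbf 0,\qquad \mathbf z_{t+M}=\Pi_{\mathcal K}\big(\mathbf z_t-\eta_{\lceil t/M\rceil}\bar{\mathbf g}_t\big).\tag{3}$$

---

**Algorithm 1** Certified distributed gradient descent

Each node $j$ starts with an empty table and does the following in round $t$.

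1. Let $c_{j,t}$ be the largest $c$ among its certificates $(s,c)$ with $s<t-m$, or $0$ if there is none.
2. Play $\mathbf x_{j,t}=\mathbf z_{t'}$, where $t'$ is the largest integer with $t'\equiv t\pmod M$ and $t'\le\min\{t,c_{j,t}+M\}$.
3. Send the table to every neighbor, and merge in the tables received.
4. If $j$ is an endpoint of $e^*$ and $e^*$ is active, add the certificate $(t,c)$. Here $c\ge0$ is maximal such that the two tables exchanged on $e^*$ together contain all $\mathbf g_{i,s}$ with $i\in\mathcal V$ and $s\le c$.
5. Add $\mathbf g_{j,t}$, labelled $(j,t)$, to the table.

---

Both endpoints create the same certificate. A table holding $(s,c)$ also holds all subgradients up to round $c$, so Step 2 can be carried out. It suffices to transmit new entries, in which case each subgradient crosses each link at most once in each direction.

**Theorem 1** (Guarantees of Algorithm 1). *Let Assumptions 1 and 2 hold. Put $n=\lceil T/M\rceil$, $\tau=2N/p$ and $\theta_m=\min\{1,m^Nq^{\kappa(m-N)}\}$. Then $\mathbb E[\mathsf{Split}(T)]\le T\theta_m$, and the following hold for each node $j$.*

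*(i) With $\eta_k=R/(L\sqrt n)$,*

$$\mathbb E[\mathsf{Reg}(j,T)]\le\Big(1+\frac{2\tau}w\Big)NLRM\sqrt n,\qquad \mathbb E[\mathsf{Dis}(T)]\le\frac{\tau\theta_m}wRM\sqrt n.$$

*(ii) Under Assumption 3, with $\eta_k=1/(\alpha k)$,*

$$\mathbb E[\mathsf{Reg}(j,T)]\le\Big(1+\frac{8\tau}w\Big)\frac{NL^2M(1+\ln n)}{2\alpha},\qquad \mathbb E[\mathsf{Dis}(T)]\le\frac{\tau\theta_m}w\cdot\frac{LM(1+\ln n)}\alpha.$$

*The same bounds hold for random $\mathbf g_{i,t}$ if, given all links and all vectors of earlier rounds, its mean is a subgradient at $\mathbf x_{i,t}$ and its second moment is at most $L^2$.*

For the lower bounds, set $\bar\kappa=\kappa$ if

$$q^{\lceil\kappa/2\rceil}\le1/2.\tag{4}$$

This holds whenever $p\ge1/2$ or $p\kappa\ge2\ln2$. If (4) fails, set $\bar\kappa=\min\{2\kappa,\kappa+9\}$ for complete $\mathcal G$, and $\bar\kappa=2\kappa$ for other graphs.

**Theorem 2** (Lower bound for convex losses). *Let Assumptions 1 and 2 hold. For every $\varepsilon$-consensual algorithm, node $j$ and integer $1\le m\le T$, some sequence of linear losses gives*

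$$\mathbb E[\mathsf{Reg}(j,T)]\ge NL\Big(r(m-1)\sqrt{\lfloor T/m\rfloor}-20\kappa m^2q^{-\bar\kappa m}\varepsilon\Big).$$

**Theorem 3** (Lower bound for strongly convex losses). *Let Assumptions 1–3 hold with $4\alpha R\le L$. Let $m\ge1$ be an integer with $n=\lfloor T/m\rfloor\ge(2L/(\alpha r))^4$. For every $\varepsilon$-consensual algorithm and node $j$, some loss sequence gives*

$$\mathbb E[\mathsf{Reg}(j,T)]\ge NLm\Big(\frac{L\ln n}{128\alpha}-5\kappa q^{-\bar\kappa m}\varepsilon\Big).$$

*If the algorithm instead guarantees $\mathbb E[\mathsf{Split}(T)]\le\varepsilon'$ on every loss sequence, this holds with $\varepsilon=3L\varepsilon'/(\alpha n^{1/4})$.*

Both proofs rest on Lemma 1. It shows that an algorithm whose disagreement is much smaller than $q^{\bar\kappa m}$ behaves almost as if part of the network had been cut off for the last $m$ rounds. Such an algorithm cannot react to losses that repeat for $m$ rounds.

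Write $\mu=\kappa\ln(1/q)$ and $\bar\mu=\bar\kappa\ln(1/q)$, so that $\mu\le\bar\mu\le2\mu$.

**Theorem 4** (Optimal tradeoff). *Let Assumptions 1 and 2 hold.*

*(i) Put $\Lambda=\ln(2+R\sqrt T/\varepsilon)$, with $\Lambda=\infty$ if $\varepsilon=0$. Then $\mathsf{Reg}^*(T,\varepsilon)=\Theta(\min\{T,\sqrt{T\Lambda}\})$ uniformly in $\varepsilon\ge0$. If $\Lambda\to\infty$ and $\Lambda=o(T)$, then*

$$(1-o(1))NLr\sqrt{T\Lambda/\bar\mu}\ \le\ \mathsf{Reg}^*(T,\varepsilon)\ \le\ (1+o(1))NLR\sqrt{T\Lambda/\mu}.$$

*(ii) Let Assumption 3 also hold, with $4\alpha R\le L$, and put $\Lambda=\ln(2+L\ln T/(\alpha\varepsilon))$. If $\Lambda\le\sqrt T$, then $\mathsf{Reg}^*(T,\varepsilon)=\Theta(\Lambda\ln T)$. If also $\Lambda\to\infty$, its ratio to $NL^2\Lambda\ln T/(\alpha\mu)$ eventually lies between two positive absolute constants.*

*(iii) Replace the consensus constraint by $\mathbb E[\mathsf{Split}(T)]\le\varepsilon'$ for a fixed $\varepsilon'>0$. The minimax regret is then $\Theta(\sqrt{T\ln T})$ for the losses in (i), and $\Theta(\ln^2T)$ for those in (ii).*

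Part (i) gives (2), and shows that exact consensus forces linear regret. By part (iii), agreeing exactly in all but a constant expected number of rounds has only a logarithmic cost.

Neither the diameter nor the spectral gap appears in (2). All trees have $\kappa=1$, so a star and a path share the same leading term. Cycles have $\kappa=2$. Two cliques of $N/2$ nodes joined by one edge have minimum cut $1$ but $\kappa=N/2-1$. Under (4), their leading term for large $N$ is only about $\sqrt2$ times that of the complete graph.

For classical Erdős-Rényi networks, $\mathcal G$ is complete and $\kappa=N-1$. With $\mathcal K=R\mathcal B$, a fixed $\varepsilon>0$ and expected degree at least $2\ln2$,

$$\mathsf{Reg}^*(T,\varepsilon)=(1+o(1))\,NLR\sqrt{\frac{T\ln T}{2(N-1)\ln(1/q)}}.$$

For every smaller $p$, this formula holds within a factor $\sqrt{(N+8)/(N-1)}$.

## 3 One-point Bandit Feedback

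Node $i$ now sees one value of $f_{i,t}$ per round. As in [1], regret and consensus error refer to the decisions $\mathbf x_{i,t}$, around which the queries are made. The regret rates of [1] leave time for long delays, so the consensus error can be made extremely small.

**Theorem 5** (One-point feedback). *Let Assumptions 1 and 2 hold, and let $|f_{i,t}|\le C$ on $\mathcal K$ for a fixed $C\ge LR$. Fix a sufficiently large constant $C_0$.*

*(i) Among algorithms with worst-case expected regret at most $C_0T^{3/4}$, the least worst-case value of $\mathbb E[\mathsf{Dis}(T)]$ is $\exp(-\Theta(\sqrt T))$.*

*(ii) Under Assumption 3 with $4\alpha R\le L$, the least value for regret at most $C_0T^{2/3}\ln^{1/3}T$ is $\exp(-\Theta((T/\ln T)^{2/3}))$.*

## 4 Two-point Bandit Feedback

With two function values per round, the full information tradeoff is recovered up to constants.

**Theorem 6** (Two-point feedback). *Under the hypotheses of Theorem 4, all its $\Theta(\cdot)$ statements hold with two-point feedback, with constants that may also depend on $d$.*

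The regret $\mathcal R_2$ of [1] charges the average loss at two points symmetric about the decision. Theorem 6 also holds for that regret.

## 5 Conclusions

For $N\ge3$ and $d\ge2$, the $\mathcal O(\sqrt T)$ regret and consensus bounds of [1] are jointly optimal in $T$. Any further order of agreement has the price given by Theorem 4. We have not determined the exact constant when (4) fails, where a factor of at most $\sqrt2$ remains for a ball, or for strongly convex losses. It is also open whether (2) can be attained with a single vector per message.

## References

[1] J. Lei, P. Yi, Y. Hong, J. Chen, G. Shi. Online convex optimization over Erdős-Rényi random networks. NeurIPS, 2020.

[2] Y. Wan, T. Wei, B. Xue, M. Song, L. Zhang. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173.

[3] J. Achddou, N. Cesa-Bianchi, H. Qiu. Distributed online optimization with stochastic agent availability. arXiv:2411.16477.

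[4] Y. Wan, L. Xue, H. Bai, T. Wei, M. Song. Dimension-free decentralized nonsmooth nonconvex stochastic optimization. arXiv:2610.05789.

[5] J. Gray. Notes on data base operating systems. In *Operating Systems: An Advanced Course*, 1978.

[6] J. Halpern, Y. Moses. Knowledge and common knowledge in a distributed environment. J. ACM, 1990.

[7] G. Varghese, N. Lynch. A tradeoff between safety and liveness for randomized coordinated attack protocols. PODC, 1992.

[8] D. Skeen, M. Stonebraker. A formal model of crash recovery in a distributed system. IEEE Trans. Software Engineering, 1983.

[9] P. Fraigniaud, B. Patt-Shamir, S. Rajsbaum. Coordination through stochastic channels. DISC, 2025.

[10] P. Fraigniaud, B. Patt-Shamir, S. Rajsbaum. Consensus with stochastic broadcast. arXiv:2608.27336.

[11] D. Bajović, J. Xavier, J. Moura, B. Sinopoli. Consensus and products of random stochastic matrices: exact rate for convergence in probability. arXiv:1202.6389.

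[12] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Information Theory, 2002.

[13] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.

[14] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

[15] A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.

[16] D. Garber, B. Kretzu. Improved regret bounds for projection-free bandit convex optimization. AISTATS, 2020.

## A Proofs of Section 2

### A.1 Preliminary Lemmas

Fix an algorithm and a loss sequence. For a nonempty set $A\subsetneq\mathcal V$ and $s\le t$, rerun the algorithm with the same random bits and links, except that $\partial A$ is switched off in rounds $s,\dots,t-1$. Let $\mathbf x^A_{s,t}$ be the resulting round-$t$ decision of the lowest-numbered node of $A$. It does not depend on the losses that nodes outside $A$ receive from round $s$ onward.

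For a bounded measurable $h:\mathcal K\to\mathbb R$, put $\Delta_t^h=\max_ih(\mathbf x_{i,t})-\min_ih(\mathbf x_{i,t})$.

**Lemma 1.** *Under Assumption 1, there are disjoint nonempty sets $A_1,A_2\subset\mathcal V$, depending only on $\mathcal G$ and with $|A_1|\le N/2$, such that for $A\in\{A_1,A_2\}$ and all $h$, $j$ and $s\le t$,*

$$\mathbb E\big|h(\mathbf x_{j,t})-h(\mathbf x^A_{s,t})\big|\le10\kappa(t-s+1)\,q^{-\bar\kappa(t-s)}\,\mathbb E[\Delta_t^h].$$

**Proof.** Both sides are integrals over $y\in\mathbb R$ of the same expressions for the functions $\mathbf 1\{h>y\}$. We may therefore assume that $h$ takes values in $\{0,1\}$. Fix $t$, and write $v_s^A=h(\mathbf x^A_{s,t})$ and $\zeta=\mathbb E[\Delta_t^h]$. Since messages are written before links are drawn, for $s<t$ we have:

(F) Among the links of round $s$, only those with an endpoint in $A$ affect $v^A_{s+1}$. Switching off $\partial A$ in round $s$ turns $v^A_{s+1}$ into $v^A_s$.

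Let $\mathcal A$ be the family of nonempty proper sets with $|\partial A|\le\kappa$. It is closed under complementation. By (1), every edge is disjoint from some member of $\mathcal A$. Put $\pi=q^\kappa$ if (4) holds, and $\pi=q^{2\kappa}$ otherwise.

*Step 1: disagreement persists.* Call disjoint sets $A,A'\in\mathcal A$ a *good pair* if they are complementary or are joined by at most $\lfloor\kappa/2\rfloor$ edges. For a good pair and $s<t$, we claim that

$$\mathbb P(v^A_{s+1}\ne v^{A'}_{s+1})\ge\pi\,\mathbb P(v^A_s\ne v^{A'}_s).\tag{A.1}$$

Condition on everything except the round-$s$ links in $\partial A\cup\partial A'$. This determines $v_s^A$ and $v_s^{A'}$. Suppose that they differ. If the sets are complementary, their common cut is inactive with probability at least $q^\kappa$, and then both values persist.

Otherwise, let $k\le\lfloor\kappa/2\rfloor$ edges join the two sets. They are all inactive with probability $q^k$. Given this event, the two new values depend on disjoint sets of links by (F), so they are independent. They equal their old values with probabilities $a,a'\ge\beta:=q^{\kappa-k}$, and they differ with probability

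$$aa'+(1-a)(1-a').$$

This is at least $\beta^2$, which gives (A.1) with $\pi=q^{2\kappa}$. The expression is affine in each variable, so its minimum over $[\beta,1]^2$ is at a corner and is at least $\min\{\beta,1/2\}$. Under (4) we have $\beta\le1/2$, which gives (A.1) with $\pi=q^k\beta=q^\kappa$.

At $s=t$, the two values come from actual decisions and differ with probability at most $\zeta$. Iterating (A.1) gives $\mathbb P(v_s^A\ne v_s^{A'})\le\pi^{-(t-s)}\zeta$ for every good pair.

*Step 2: any two members of $\mathcal A$ are joined by a chain of at most five good pairs.* There are three cases.

- If $A,A'$ are disjoint and not a good pair, then $A''=\mathcal V\setminus(A\cup A')$ is nonempty. Each of $A,A'$ is joined to it by at most $\kappa-\lfloor\kappa/2\rfloor-1\le\lfloor\kappa/2\rfloor$ edges. Hence $A''\in\mathcal A$, and two good pairs suffice.
- If $A\subseteq A'$, pass through $\mathcal V\setminus A'$. Three good pairs suffice.
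- If neither set contains the other, use the cut inequality $|\partial(A\setminus A')|+|\partial(A'\setminus A)|\le|\partial A|+|\partial A'|$, which holds edge by edge. By symmetry, assume $A\setminus A'\in\mathcal A$. This set is contained in $A$ and disjoint from $A'$, so five good pairs suffice.

Therefore

$$\mathbb P(v_s^A\ne v_s^{A'})\le5\pi^{-(t-s)}\zeta\qquad\text{for all }A,A'\in\mathcal A.\tag{A.2}$$

*Step 3: the values rarely change.* Let $A\in\mathcal A$ and $s<t$, and write $\partial A=\{e_1,\dots,e_k\}$ with $k\le\kappa$. Let $\omega_l$ be the outcome of the links and random bits after $e_1,\dots,e_l$ are switched off in round $s$. Its law is the original law conditioned on those links being inactive. Thus $\mathbb P(\omega_l\in E)\le q^{-\kappa}\mathbb P(E)$ for every event $E$.

Choose $A'_l\in\mathcal A$ disjoint from $e_l$. By (F), $v^{A'_l}_{s+1}$ has the same value at $\omega_{l-1}$ and $\omega_l$. If $v^A_s\ne v^A_{s+1}$, then $v^A_{s+1}$ changes between $\omega_{l-1}$ and $\omega_l$ for some $l$. It must then differ from $v^{A'_l}_{s+1}$ at one of these two outcomes. By (A.2),

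$$\mathbb P(v_s^A\ne v_{s+1}^A)\le2\kappa q^{-\kappa}\cdot5\pi^{-(t-s-1)}\zeta\le10\kappa\pi^{-(t-s)}\zeta.$$

Sum over rounds $s,\dots,t-1$ and add $\mathbb P(v_t^A\ne h(\mathbf x_{j,t}))\le\zeta$. This proves the asserted bound for every $A\in\mathcal A$, with $\pi$ in place of $q^{\bar\kappa}$. Take for $A_1,A_2$ two singletons if $\mathcal G$ is complete, and otherwise two complementary members of $\mathcal A$ with $|A_1|\le|A_2|$.

*Step 4: complete graphs.* It remains to justify $\pi=q^{\kappa+9}$ when $\mathcal G$ is complete and (4) fails. In this case $\beta:=q^{N-2}>1/4$. Condition on the random bits and the links before round $s$, and suppose that the values $v_s^{\{i\}}$ are not all equal. Take a set $W$ of at least $N/2$ nodes with one value, and a node $i$ with the other.

Node $i$ is isolated in round $s$ with probability $q^\kappa$. Given this, let $X$ count the isolated nodes of $W$. Then $\mathbb EX=|W|\beta$ and $\mathbb EX^2=|W|\beta+|W|(|W|-1)\beta^2/q$. Since $1-\beta\le Np$,

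$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\frac1q+\frac{1-\beta}{|W|\beta}\le\frac1q+8p\le q^{-9}.$$

By Cauchy–Schwarz, $X>0$ with probability at least $q^9$. Isolated nodes keep their values, so the values remain unequal with probability at least $q^{\kappa+9}$. Iteration gives (A.2) for singletons with this $\pi$. Step 3 applies to the family of singletons, because $N\ge3$. $\square$

For the next lemma, extend the independent link process to rounds $t\le0$.

**Lemma 2.** *For each $t$ there are an event $\mathcal S_t$ and a random variable $Y_t\ge0$, determined by the links and independent of each other, with the following properties under Algorithm 1.*

*(i) All nodes make the same round-$t$ decision on $\mathcal S_t$, and $\mathbb P(\mathcal S_t^c)\le\theta_m$.*

*(ii) Every node plays $\mathbf z_{t-lM}$ for some integer $0\le l\le Y_t/w$. The law of $Y_t$ does not depend on $t$, and $\mathbb EY_t\le\tau$.*

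**Proof.** (i) Start with the set of endpoints of $e^*$. In each of the rounds $t-m,\dots,t-1$, add all nodes joined to the current set by an active link. Let $\mathcal S_t$ be the event that the final set is $\mathcal V$. On this event, every node holds every certificate issued before round $t-m$, so all decisions agree.

While the set is not $\mathcal V$, its cut has at least $\kappa$ edges, and it fails to grow with conditional probability at most $q^\kappa$. It can grow fewer than $N$ times. For $m>N$, a union bound gives $\mathbb P(\mathcal S_t^c)\le\binom mNq^{\kappa(m-N)}$. For $m\le N$ we have $\theta_m=1$.

(ii) Root a spanning tree at an endpoint of $e^*$. List its edges so that each comes after all edges below it, then list $e^*$, and then the tree edges in reverse order. Suppose these $2N-1$ links are active, in this order, at distinct rounds of $[s,t-m-1]$. If $s\ge1$, all subgradients up to round $s-1$ reach the root and are certified, and the certificate reaches every node. Hence $c_{j,t}\ge s-1$ for all $j$. This inequality is trivial if $s<1$.

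Let $s$ be the latest such starting round, and put $Y_t=t-m-s+1$. Scanning backward shows that $Y_t-1$ is a sum of $2N-1$ geometric variables of mean $1/p$. Thus $\mathbb EY_t\le\tau$. Also, $Y_t$ involves only rounds before $t-m$, so it is independent of $\mathcal S_t$. Since $t-c_{j,t}\le m+Y_t$, the index used in Step 2 of the algorithm satisfies

$$l=\big\lceil(t-c_{j,t}-M)_+/M\big\rceil\le\big\lceil(Y_t-w)_+/w\big\rceil\le Y_t/w.\qquad\square$$

### A.2 Proof of Theorem 1

The bound on $\mathsf{Split}(T)$ follows from Lemma 2(i). With $k=\lceil t/M\rceil$, put

$$D_t=\sum_{l=1}^{k-1}\mathbf 1\{Y_t\ge lw\}\,\eta_{k-l}\|\bar{\mathbf g}_{t-lM}\|.$$

By (3) and Lemma 2(ii), the set $\{\mathbf z_t,\mathbf x_{1,t},\dots,\mathbf x_{N,t}\}$ has diameter at most $D_t$. Given all links, each $\|\bar{\mathbf g}_s\|$ has mean at most $L$. Moreover, $\sum_{l\ge1}\mathbb P(Y_t\ge lw)\le\tau/w$, and $Y_t$ is independent of $\mathcal S_t$. With $H=(\tau/w)ML\sum_{k\le n}\eta_k$, it follows that

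$$\sum_t\mathbb ED_t\le H,\qquad\mathbb E[\mathsf{Dis}(T)]\le\sum_t\mathbb E[D_t\mathbf 1_{\mathcal S_t^c}]\le\theta_mH.\tag{A.3}$$

This proves both consensus bounds.

Let $\mathbf x^*$ be a best fixed decision and $\nabla_{i,t}$ the conditional mean of $\mathbf g_{i,t}$. Set $\alpha=0$ in case (i). Then

$$\begin{aligned}f_{i,t}(\mathbf x_{j,t})-f_{i,t}(\mathbf x^*)&\le LD_t+\langle\nabla_{i,t},\mathbf x_{i,t}-\mathbf x^*\rangle-\tfrac\alpha2\|\mathbf x_{i,t}-\mathbf x^*\|^2\\&\le\langle\nabla_{i,t},\mathbf z_t-\mathbf x^*\rangle-\tfrac\alpha2\|\mathbf z_t-\mathbf x^*\|^2+(2L+\alpha\operatorname{diam}\mathcal K)D_t.\end{aligned}\tag{A.4}$$

Comparing slopes at the two ends of a segment gives $\alpha\operatorname{diam}\mathcal K\le2L$. In expectation, $\nabla_{i,t}$ may be replaced by $\mathbf g_{i,t}$. By (3),

$$\langle\bar{\mathbf g}_t,\mathbf z_t-\mathbf x^*\rangle\le\frac{\|\mathbf z_t-\mathbf x^*\|^2-\|\mathbf z_{t+M}-\mathbf x^*\|^2}{2\eta_k}+\frac{\eta_k}2\|\bar{\mathbf g}_t\|^2.$$

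Subtract $\frac\alpha2\|\mathbf z_t-\mathbf x^*\|^2$ and sum over one residue class modulo $M$. By telescoping, the expected sum is at most $LR\sqrt n$ in case (i), and $L^2(1+\ln n)/(2\alpha)$ in case (ii). Summing (A.4) over the nodes and the $M$ classes, and using (A.3), proves the regret bounds. $\square$

### A.3 Proof of Theorem 2

Zero losses settle the case $m=1$, so let $m\ge2$. Form $n=\lfloor T/m\rfloor$ blocks of $m$ rounds, and use zero losses afterward. Put $K=10\kappa mq^{-\bar\kappa m}$.

Draw independent Bernoulli variables $\xi_1,\dots,\xi_n$ of mean $1/m$. In block $k$ every node has loss $L\langle\mathbf a_k,\cdot\rangle$, except that the nodes of $A_1$ have zero loss if $\xi_k=1$. Thus $N_k=N-\xi_k|A_1|$ nodes carry the loss.

The unit vector $\mathbf a_k$ is defined from $\xi_1,\dots,\xi_{k-1}$ as follows. Condition on these variables, and let $s$ be the first round of block $k$. For $t$ in the block, let $\mathbf y_t$ be $\mathbf x^{A_1}_{s,t}$ in the case $\xi_k=1$. It does not depend on $\mathbf a_k$. Since $d\ge2$, we can choose $\mathbf a_k$ orthogonal to $\sum_{l<k}N_l\mathbf a_l$ and with $\sum_t\langle\mathbf a_k,\mathbb E\mathbf y_t\rangle\ge0$. The resulting losses are independent of the links and of the algorithm's random bits.

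Let $h=\langle\mathbf a_k,\cdot\rangle$. Use superscripts $0$ and $1$ for the value of $\xi_k$, and let $\zeta_t^0,\zeta_t^1$ be the corresponding means of $\max_{i,i'}\|\mathbf x_{i,t}-\mathbf x_{i',t}\|$. Lemma 1 for $A_1$ gives

$$\mathbb Eh(\mathbf x^1_{j,t})\ge\mathbb Eh(\mathbf y_t)-K\zeta_t^1.$$

The decision $\mathbf x^{A_2}_{s,t}$ is the same in both cases. Two applications of Lemma 1 for $A_2$ therefore give

$$\mathbb Eh(\mathbf x^0_{j,t})\ge\mathbb Eh(\mathbf x^1_{j,t})-K(\zeta_t^0+\zeta_t^1)\ge\mathbb Eh(\mathbf y_t)-K(\zeta_t^0+2\zeta_t^1).$$

Hence the expected global loss of node $j$ in the block is at least

$$-NLK\sum_t\Big[\big(1-\tfrac1m\big)\zeta_t^0+2\zeta_t^1\Big]\ \ge\ -2mNLK\sum_t\Big[\big(1-\tfrac1m\big)\zeta_t^0+\tfrac1m\zeta_t^1\Big].$$

The last sum is the conditional expected consensus error in the block. The total expected loss of node $j$ is thus at least $-2mNLK\varepsilon$.

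By orthogonality, the best fixed decision has loss at most

$$-Lrm\Big\|\sum_kN_k\mathbf a_k\Big\|=-Lrm\Big(\sum_kN_k^2\Big)^{1/2}\le-\frac{Lrm}{\sqrt n}\sum_kN_k.$$

As $\mathbb EN_k\ge N(1-1/m)$, its mean is at most $-NLr(m-1)\sqrt n$. The claimed bound holds on average over the $\xi_k$, and hence for one fixed loss sequence. $\square$

### A.4 Proof of Theorem 3

Use the same blocks and the same $K$. The hypotheses give $n\ge8^4$. Put

$$\Gamma=\tfrac12(N-|A_1|)L\in\big[\tfrac{NL}4,\tfrac{NL}2\big],\qquad\gamma=\frac\Gamma{N\alpha},\qquad\varrho=3\gamma n^{-1/4}\le r,\qquad k_0=\lceil\sqrt n\rceil.$$

Let $u_0=0$ and $u_k=u_{k-1}+\gamma\sigma_k/k$. Here $\sigma_k$ is a fresh uniform sign if $k>k_0$ and $|u_{k-1}|\le2\gamma n^{-1/4}$, and $\sigma_k=0$ otherwise. Then $|u_k|\le\varrho$ and $\mathbb Eu_k^2\le\gamma^2/k_0$. Chebyshev's inequality gives $\mathbb E\sigma_k^2\ge3/4$ for $k>k_0$.

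Let $\mathbf e$ be a unit vector. In block $k$, use

$$f_{i,t}(\mathbf x)=\frac\alpha2\|\mathbf x-u_{k-1}\mathbf e\|^2+\mathbf 1\{i\notin A_1\}\frac L2\Big(\big|\varrho-\sigma_k\langle\mathbf e,\mathbf x\rangle\big|-\varrho\Big).$$

After the last block, use $\frac\alpha2\|\mathbf x-u_n\mathbf e\|^2$. These losses are $\alpha$-strongly convex, with Lipschitz constant at most $2\alpha R+L/2\le L$.

For $|y|\le\varrho$, the global loss at $y\mathbf e$ in a round of block $l$ is $\frac{N\alpha}2(y-u_{l-1})^2-\Gamma\sigma_ly$. By induction on $k$, the sum of these expressions over $l\le k$ is

$$\frac{kN\alpha}2(y-u_k)^2-\sum_{l\le k}\Big(\Gamma\sigma_lu_{l-1}+\frac{\Gamma\gamma\sigma_l^2}{2l}\Big).$$

Since $\mathbb E[\sigma_lu_{l-1}]=0$, the comparator $u_n\mathbf e$ has expected total loss at most

$$-m\cdot\frac{NL^2}{32\alpha}\cdot\frac34\ln\frac{n+1}{k_0+1}\le-\frac{NL^2m\ln n}{128\alpha}.$$

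Let $h(\mathbf x)$ be $\langle\mathbf e,\mathbf x\rangle$ clipped to $[-\varrho,\varrho]$. In block $k$, the global loss at any $\mathbf x$ is at least $-\Gamma\sigma_kh(\mathbf x)$. If the block starts at round $s$, then $\mathbf x^{A_1}_{s,t}$ does not depend on the fresh sign, so $\mathbb E[\sigma_kh(\mathbf x^{A_1}_{s,t})]=0$. Apply Lemma 1 conditionally on the signs. As the losses after the last block are nonnegative, the total expected loss of node $j$ is at least $-\Gamma K\sum_t\mathbb E\Delta_t^h$.

Finally, $\sum_t\Delta_t^h\le\min\{\mathsf{Dis}(T),2\varrho\,\mathsf{Split}(T)\}$, while $\Gamma K\le5NL\kappa mq^{-\bar\kappa m}$ and $2\varrho\le3L/(\alpha n^{1/4})$. Both claims follow by fixing a suitable realization of the signs. $\square$

### A.5 Proof of Theorem 4

In (i) and (ii), suppose first that $\Lambda$ exceeds a sufficiently large constant $\Lambda_0$.

(i) Fix $\nu\in(0,1/2]$. We have $Re^{-\Lambda}\sqrt T\le\varepsilon\le2Re^{-\Lambda}\sqrt T$. If $\Lambda>T$, always playing the origin gives regret $\mathcal O(T)$ and no consensus error. Otherwise, apply Theorem 1(i) with $m=\lceil(1+\nu)\Lambda/\mu\rceil$ and $w=\lceil\sqrt m\rceil$. The consensus error is $\mathcal O(\Lambda^{N+1}e^{-(1+\nu)\Lambda}\sqrt T)$, which is at most $\varepsilon$. The regret is at most $(1+2\tau/w)NLR\sqrt{M(T+M)}$.

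For the lower bound, apply Theorem 2 with $m=\min\{T,\lfloor(1-\nu)\Lambda/\bar\mu\rfloor\}$. The subtracted term is $\mathcal O(\Lambda^2e^{-\nu\Lambda}\sqrt T)$, and is zero if $\varepsilon=0$. The positive term is at least $NLr\sqrt{mT/8}$. It is $(1-o(1))NLr\sqrt{mT}$ when $m\to\infty$ and $m=o(T)$. Taking $\nu=1/2$ gives the order, and letting $\nu\to0$ after $T\to\infty$ gives the constants.

(ii) Now $\varepsilon$ lies between $e^{-\Lambda}L\ln T/\alpha$ and twice that value. Theorem 1(ii) with $m=w=\lceil2\Lambda/\mu\rceil$ gives consensus error $\mathcal O(\Lambda^Ne^{-2\Lambda}\ln T)\le\varepsilon$, together with the claimed upper bound. In Theorem 3 take $m=\lfloor\Lambda/(4\mu)\rfloor$. Then $\ln n\ge(\frac12-o(1))\ln T$, whereas $q^{-\bar\kappa m}\varepsilon\le2e^{-\Lambda/2}L\ln T/\alpha$. This gives the lower bound.

If $\Lambda\le\Lambda_0$, the upper bounds follow by monotonicity in $\varepsilon$. The lower bounds $\Omega(\sqrt T)$ and $\Omega(\ln T)$ are then the usual centralized ones. They also follow from the constructions above with $m=1$. In A.3, set all $\xi_k=0$ and choose the sign of $\mathbf a_k$ using $\mathbb E\mathbf x_{j,k}$. In A.4, use $\mathbb E[\sigma_kh(\mathbf x_{j,k})]=0$. No subtracted term arises.

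(iii) Theorem 1 with $m=w=\lceil2\ln T/\mu\rceil$ gives $T\theta_m\to0$ and both upper bounds. The convex lower bound follows from (i), since $\mathsf{Dis}(T)\le2R\,\mathsf{Split}(T)$. For the other, use the last claim of Theorem 3 with $m=\lfloor\ln T/(10\mu)\rfloor$, for which $q^{-\bar\kappa m}n^{-1/4}\le T^{1/5}n^{-1/4}\to0$. $\square$

## B Proofs of Section 3

For $0<\delta<r$, let $\mathcal K_\delta=(1-\delta/r)\mathcal K$, and let $\hat f_{i,t}(\mathbf x)$ be the average of $f_{i,t}$ over $\mathbf x+\delta\mathcal B$. On $\mathcal K_\delta$, this function inherits the Lipschitz and convexity constants of $f_{i,t}$ and differs from it by at most $L\delta$. The true regret therefore exceeds the regret for $\hat f$ on $\mathcal K_\delta$ by at most $NL\delta T(2+R/r)$. By [14, Lemma 1], for a uniform unit vector $\mathbf u$,

$$\mathbb E\big[\tfrac d\delta f_{i,t}(\mathbf x+\delta\mathbf u)\mathbf u\big]=\nabla\hat f_{i,t}(\mathbf x).\tag{B.1}$$

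*Proof of Theorem 5.* Group the rounds into slots of length $b$, and play the origin in any leftover rounds. Within a slot, each node keeps its decision and repeatedly sends the table it held at the start of the slot. Count a link as active if it is active at least once in the slot. The slots then form an Erdős-Rényi network with failure probability $q^b$.

Run Algorithm 1 on the slots, over $\mathcal K_\delta$, with $\delta=b^{-1/2}$, $m=N+1$ and $w=1$. In Step 5, use the average of the slot's $b$ estimators (B.1), drawn independently. It is unbiased for the gradient of the slot's average smoothed loss, and its second moment is at most $L^2+d^2C^2$. Theorem 1, with $\sqrt{L^2+d^2C^2}$ in place of $L$, gives regret

$$\mathcal O(\sqrt{bT}+T/\sqrt b)\quad\text{in (i)},\qquad\mathcal O(b\ln T+T/\sqrt b)\quad\text{in (ii)}.$$

In both cases, $\mathbb E[\mathsf{Dis}(T)]\le2RT(N+1)^Nq^{\kappa b}$. The choices $b=\lceil\sqrt T\rceil$ and $b=\lceil(T/\ln T)^{2/3}\rceil$ prove the upper bounds.

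Conversely, the losses in A.3 and A.4 are bounded in absolute value by $LR$, and those proofs use the consensus constraint only on these losses. Theorems 2 and 3 therefore apply to one-point algorithms. Take $m=\lceil C_1b\rceil$, with the same $b$ as above. For a large enough constant $C_1$, the positive term is at least twice the permitted regret. The subtracted term must make up the difference, so $\varepsilon\ge q^{\bar\kappa m}T^{-\mathcal O(1)}=\exp(-\mathcal O(b))$. $\square$

## C Proofs of Section 4

*Proof of Theorem 6.* The full information lower bounds apply to two-point algorithms. For the upper bounds, run Algorithm 1 on $\mathcal K_\delta$ with $\delta=1/T$ and

$$\mathbf g_{i,t}=\frac d{2\delta}\big(f_{i,t}(\mathbf x_{i,t}+\delta\mathbf u_{i,t})-f_{i,t}(\mathbf x_{i,t}-\delta\mathbf u_{i,t})\big)\mathbf u_{i,t},$$

where the $\mathbf u_{i,t}$ are independent uniform unit vectors. By (B.1) and symmetry, this vector has mean $\nabla\hat f_{i,t}(\mathbf x_{i,t})$, and its norm is at most $dL$. Theorem 1 and the parameter choices of A.5 thus apply with $dL$ in place of $L$. Smoothing adds $\mathcal O(1)$ regret.

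Finally, convexity and Lipschitz continuity give $\mathsf{Reg}(j,T)\le\mathcal R_2(j,T)\le\mathsf{Reg}(j,T)+NL\delta T$, so both bounds carry over to $\mathcal R_2$. $\square$
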